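# A Typical-Case View of Multi-Label Margins

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-label predictor is double effective if it ranks the labels of every instance and the instances of every label correctly. Many score matrices have this property, and they disagree on comparisons across rows and columns. In this paper, we ask what a typical one looks like. We prove that, for every $m\times l$ label matrix, the average of all double effective score matrices with entries in $[-1,1]$ equals the max-margin score matrix, up to relative squared error $4/m+4/l$. The latter is the optimum of the LIMO objective of Wu and Zhou on orthonormal instances. The optimal value of this objective also gives an explicit formula for the micro-AUC of almost all double effective rankings. As $m$ and $l$ grow, the typical micro-AUC is at least $17/18$, and this constant is sharp. With only one of the two margins, the sharp constant is $1/2$. We also determine when the typical micro-AUC tends to 1.

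## 1. Introduction

In multi-label classification, a predictor assigns a score to every instance-label pair, such as a document and a topic. The resulting matrix can be evaluated row by row, column by column, or as a whole, which gives instance-AUC, macro-AUC and micro-AUC. Wu & Zhou (2017) connected these and eight other measures through two margins. Positive *label-wise* margins make every row correct, and positive *instance-wise* margins make every column correct. A predictor with both is *double effective*, and their LIMO approach maximizes the two margins together.

Micro-AUC has a special place in that analysis, because most of the pairs it compares share neither a row nor a column. Theorem 3 of Wu & Zhou (2017) says that double effectiveness optimizes it as the number of instances grows. The argument draws the positive scores first and then places each negative score below them. This scheme gives different weights to different double effective rankings, so it does not tell us how most of them behave.

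Later studies relate multi-label measures by inequalities (Wu & Zhu, 2020) or aggregation identities (Prati & Johari, 2026). Closer to our question, Cortes & Mohri (2003) computed the mean and variance of the binary AUC over all classifications with a given error count. Herbrich et al. (2001) viewed the max-margin classifier as an approximation to the center of mass of the version space, and noted that it can be a poor one. In combinatorial terms, double effective rankings are the linear extensions of a poset of height two, and the score matrices form its order polytope (Stanley, 1986). Counting linear extensions is #P-complete for height two in general (Dittmer & Pak, 2018). Graph entropy estimates the logarithm of the count (Kahn & Kim, 1995; Cardinal et al., 2013), but with an additive error linear in the number of elements, which is too large to locate the typical ranking.

In this paper, we give every effective ranking the same weight and show that margin maximization describes the outcome. Let $M$ be the score matrix of least norm whose margins are all at least 1, and let $p$ be the fraction of positive entries. We show that the average effective predictor is close to $M$, and that almost every effective ranking has

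$$\text{micro-AUC}\;\approx\;\frac12+\frac{\|M\|^2}{2\,ml\,p(1-p)} .$$

The bias and the variance are both $O(1/m+1/l)$, with no assumption of randomness, balance or density on the labels. To our knowledge, neither statement was known. We derive from them sharp guarantees for micro-AUC and Hamming loss, and exact conditions under which micro-AUC is typically optimized.

Section 2 fixes the notation, and Section 3 contains the theoretical results. Section 4 relates them to LIMO. Section 5 gives examples that show sharpness, and Section 6 concludes.

## 2. Preliminaries

### 2.1 Notation

The label matrix $Y\in\{0,1\}^{m\times l}$ has one row per instance and one column per label. It has $N=ml$ entries, of which $P\ge1$ are positive (equal to 1) and $Q\ge1$ are negative (equal to 0). We write $u$ for a positive entry, $v$ for a negative entry and $w$ for any entry.

Let $p=P/N$ and $q=1-p$, and let $p_{i\cdot}$ and $p_{\cdot j}$ be the row and column means of $Y$. Norms and inner products are Frobenius, and scalars are identified with constant matrices. We put

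$$T=\|Y-p\|^2=Npq .$$

The bracket $[\![\pi]\!]$ is the indicator of $\pi$, and $x_+=\max(x,0)$.

### 2.2 Effective Predictors and Performance Measures

We identify a predictor with its score matrix $F$ on the dataset. The three kinds of effectiveness are treated together, by choosing a family of *lines* and an error parameter $\varepsilon$.

| Effectiveness | Lines | $\varepsilon$ |
|---|---|---|
| label-wise | rows | $1/l$ |
| instance-wise | columns | $1/m$ |
| double | rows and columns | $1/m+1/l$ |

A pair $(u,v)$ is *constrained* if $u$ and $v$ lie on a common line, and the two entries are then *partners*. Each constrained pair lies on exactly one line. The matrix $F$ is *effective* if $F_u>F_v$ for all constrained pairs.

The two measures we study treat the matrix as a whole:

$$\text{micro-AUC}(F)=\frac1{PQ}\sum_{u,v}[\![F_u\ge F_v]\!],\qquad \mathrm{hloss}_t(F)=\frac1N\Big(\sum_u[\![F_u\le t]\!]+\sum_v[\![F_v>t]\!]\Big).$$

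The first sum is over all positive-negative pairs. The second measure is the Hamming loss when one threshold $t$ is used for all entries.

## 3. Theoretical Results

We compare two objects, one random and one optimal.

**Definition 1.** A **random effective predictor** $F$ is uniformly distributed on the set $\Omega$ of effective matrices in $(0,1)^{m\times l}$. The **average predictor** is $G=\mathbb E[2F-1]$.

Each ranking of the $N$ entries occupies volume $1/N!$ in the cube. Hence the ranking induced by $F$ is uniform over all effective rankings.

**Definition 2.** The **max-margin predictor** $M$ minimizes $\|M\|^2$ subject to $M_u-M_v\ge1$ for all constrained pairs. We put

$$V=\|M\|^2,\qquad \theta=Y-M,\qquad A(Y)=\frac12+\frac{V}{2T}.$$

The matrix $Y-p$ is feasible, so $V\le T$. Replacing $(Y,F,M)$ by $(1-Y,1-F,-M)$ exchanges positives and negatives, and preserves both micro-AUC and $A(Y)$.

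A *flow* $g$ assigns a weight $g_{uv}\ge0$ to each constrained pair. Let $|g|=\sum g_{uv}$ and $\partial g=\sum g_{uv}(e_u-e_v)$, where $e_w$ is the unit matrix at $w$. The matrix $\partial g$ is nonnegative on positives and nonpositive on negatives. Its entries sum to zero, and $\langle Y,\partial g\rangle=|g|$.

By the KKT conditions, $M$ is the unique feasible matrix of the form $\partial g^*$, where the flow $g^*$ is supported on pairs with $M_u-M_v=1$. We fix such a $g^*$.

**Lemma 1.** *We have $|g^*|=V$ and $\sum_w|M_w|=2V$. Moreover, $\theta_u\le\theta_v$ on constrained pairs, and on each of its level sets $\theta$ equals the fraction of positives in that set. In particular, $\theta$ takes values in $[0,1]$, has mean $p$, and satisfies*

$$1-A(Y)=\frac{\|\theta-p\|^2}{2T}.\tag{1}$$

*Proof.* First, $V=\sum g^*_{uv}(M_u-M_v)=|g^*|$, and the signs of $\partial g^*$ give $\sum|M_w|=2|g^*|$. Feasibility says that $\theta_u\le\theta_v$, with equality when $g^*_{uv}>0$. Thus $\langle Y-\theta,\varphi(\theta)\rangle=\langle\partial g^*,\varphi(\theta)\rangle=0$ for every function $\varphi$ applied entrywise. Indicator functions give the claim on level sets. The choice $\varphi(\theta)=\theta-p$ gives $T=V+\|\theta-p\|^2$, which is (1). ∎

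In the label-wise case, the constant flow $1/l$ satisfies the KKT conditions, so $\theta_{ij}=p_{i\cdot}$. In the instance-wise case, $\theta_{ij}=p_{\cdot j}$. In general, $\theta$ is the least-squares fit to $Y$ under the constraints $\theta_u\le\theta_v$. A partition of this kind also underlies the formula of Körner & Marton (1988) for the entropy of a bipartite graph.

### 3.1 The Average Predictor

Define the *barrier* of an entry by

$$B_u=\max\{F_v: v\text{ is a partner of }u\},\qquad B_v=\min\{F_u:u\text{ is a partner of }v\},$$

with $B_u=0$ and $B_v=1$ when there is no partner. Given all other scores, $F_u$ is uniform on $(B_u,1)$ and $F_v$ is uniform on $(0,B_v)$. Therefore the random matrix $Z$ defined by

$$Z_u=B_u,\qquad Z_v=B_v-1$$

has mean $G$. We put $S=\langle G,Y\rangle=\sum_u\mathbb E B_u$.

Resampling one coordinate is a standard device for order polytopes (see, e.g., Aires & Kahn, 2025). We apply it at both ends of a constrained pair, in the spirit of the occupancy method of Davies et al. (2017).

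**Lemma 2.** *For every constrained pair and every bounded measurable $\varphi$,*

$$\mathbb E\big[\varphi(B_u)\,B_u\,[\![B_u=F_v]\!]\big]=\mathbb E\big[\varphi(B_v)\,(1-B_v)\,[\![B_v=F_u]\!]\big].\tag{2}$$

*The flow $\hat g_{uv}=\mathbb E\big[B_u[\![B_u=F_v]\!]\big]$ satisfies $G=\partial\hat g$, and*

$$\mathbb E\|Z\|^2=|\hat g|=S.\tag{3}$$

*Proof.* Set $F_u=F_v=t$. Let $\sigma_{uv}(t)$ be the volume of the set of values of the other $N-2$ scores for which all constraints except $(u,v)$ hold. Define a measure on $(0,1)$ by

$$\nu_{uv}(dt)=t(1-t)\,\sigma_{uv}(t)\,dt\,/\,\mathrm{vol}(\Omega).$$

Up to ties, the event $B_u=F_v=t$ says that the other scores lie in this set and that $F_u\in(t,1)$. Integrating over $F_u$ shows that the left side of (2) is $\int\varphi\,d\nu_{uv}$. The event $B_v=F_u=t$ says that the other scores lie in the same set and that $F_v\in(0,t)$. So the right side is also $\int\varphi\,d\nu_{uv}$.

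If an entry has partners, then almost surely exactly one of them attains its barrier. If it has none, then $Z_w=0$. Taking $\varphi=1$ and summing over partners gives $G_u=\sum_v\hat g_{uv}$ and $G_v=-\sum_u\hat g_{uv}$. Hence $G=\partial\hat g$ and $S=|\hat g|$. Taking $\varphi(t)=t$ and $\varphi(t)=1-t$ gives

$$\mathbb EZ_u^2=\sum_v\int t\,d\nu_{uv},\qquad \mathbb EZ_v^2=\sum_u\int(1-t)\,d\nu_{uv}.$$

Summed over all entries, these add up to $\sum\int d\nu_{uv}=|\hat g|$. ∎

Thus $G$, like $M$, comes from a flow. The next lemma shows that $G$ nearly has unit margins.

**Lemma 3.** *If a flow $g$ is supported on one line, then*

$$|g|-\langle G,\partial g\rangle\le\min\Big\{\max_u\sum_vg_{uv},\ \max_v\sum_ug_{uv}\Big\}.$$

*Proof.* We may assume that the line contains both positives and negatives. Let $b$ be the largest score of a negative on it, and let $b^{(v)}$ be the largest after removing $v$ (zero if none remains). Given all scores except $F_v$, the probability that $v$ attains $b$ is

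$$\frac{(B_v-b^{(v)})_+}{B_v}\ge(B_v-b^{(v)})_+\ge(B_v-b)_+ .$$

Exactly one negative attains $b$, so $\sum_v\mathbb E(B_v-b)_+\le1$, where the sum is over the line. Every positive on the line has $B_u\ge b$. Hence

$$|g|-\langle G,\partial g\rangle=\sum g_{uv}\,\mathbb E(B_v-B_u)\le\sum g_{uv}\,\mathbb E(B_v-b)_+\le\max_v\sum_ug_{uv}.$$

Exchanging positives and negatives gives the other bound. ∎

**Theorem 1.** *For every label matrix and each kind of effectiveness,*

$$\|G-M\|^2\;\le\;\mathbb E\|Z-M\|^2\;\le\;V-S\;\le\;4\varepsilon\|M\|^2 .$$

*Proof.* Consider a line $L$ on which $g^*$ is nonzero. Let $\alpha=\min_{u\in L}M_u$ and $\beta=\min_{v\in L}(-M_v)$, so that $\alpha+\beta\ge1$. A pair on $L$ with $g^*_{uv}>0$ has $M_u-M_v=1$, which forces $M_u=\alpha$ and $-M_v=\beta$.

The total flow at an entry $w$ is $|M_w|$. So the restriction of $g^*$ to $L$ carries at most $\alpha$ at each positive and at most $\beta$ at each negative. Its bound in Lemma 3 is therefore at most

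$$\min(\alpha,\beta)=\min_{w\in L}|M_w|\le\frac1{|L|}\sum_{w\in L}|M_w| .$$

Summing over lines and using Lemma 1, we get $V-\langle G,M\rangle\le2\varepsilon V$. By (3),

$$\mathbb E\|Z-M\|^2=S-2\langle G,M\rangle+V.\tag{4}$$

The left side is nonnegative, so $S\ge2\langle G,M\rangle-V\ge(1-4\varepsilon)V$. This is the last inequality.

Since $M$ is feasible, $\langle G,M\rangle=\sum\hat g_{uv}(M_u-M_v)\ge S$. Substituting this into (4) gives the middle inequality. The first is Jensen's inequality. ∎

### 3.2 Typical Performance on Ranking

The optimal value $V$ determines the micro-AUC of almost all effective rankings.

**Theorem 2.** *For every label matrix and each kind of effectiveness, a random effective predictor satisfies*

$$A(Y)-2\varepsilon\le\mathbb E\,\text{micro-AUC}(F)\le A(Y)+\frac1{2N},\qquad \mathrm{Var}\,\text{micro-AUC}(F)\le13\varepsilon .$$

*Proof.* (a) Mean. Let $U=\sum_u(2F_u-1)$, so that $\mathbb EU=S$. Given the ranking, the $k$th smallest score has mean $k/(N+1)$. The ranks of the positives sum to $P(P+1)/2+PQ\cdot\text{micro-AUC}(F)$. Hence

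$$\mathbb E[U\mid\text{ranking}]=\frac{PQ}{N+1}\big(2\,\text{micro-AUC}(F)-1\big),\tag{5}$$

and taking expectations gives

$$\mathbb E\,\text{micro-AUC}(F)=\frac12+\Big(1+\frac1N\Big)\frac S{2T}.\tag{6}$$

Both bounds follow from $(1-4\varepsilon)V\le S\le V\le T$ and $S\ge0$.

(b) Variance. By symmetry, assume $P\le Q$. Given the scores of the negatives, the scores of the positives are independent and uniform above their barriers. So

$$\mathrm{Var}\,U=\mathrm{Var}\sum_uZ_u+\frac13\sum_u\mathbb E(1-B_u)^2\le P\,\mathbb E\|Z-M\|^2+\frac{P-S}3 .$$

Since $V\le T\le P$, Theorem 1 bounds the first term by $4\varepsilon P^2$, and it also gives $V-S\le4\varepsilon P^2$.

If rows are lines, then $V$ is at least its label-wise value $l\sum_ip_{i\cdot}(1-p_{i\cdot})$, which is at least $P-P^2/l$. The same argument applies to columns, so $P-V\le\varepsilon P^2$ in every case. Thus $\mathrm{Var}\,U\le\frac{17}3\varepsilon P^2$. By (5) and $N+1\le3Q$,

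$$\mathrm{Var}\,\text{micro-AUC}(F)\le\Big(\frac{N+1}{2PQ}\Big)^2\mathrm{Var}\,U\le\frac94\cdot\frac{17}3\,\varepsilon\le13\varepsilon .\qquad∎$$

With one margin, $A(Y)$ can approach $1/2$ (Section 5). With both margins it is always large. The constant below comes from Kantorovich's inequality for condition number 2, and we include the short calculation.

**Theorem 3.** *For double effectiveness, $A(Y)\ge17/18$ for every label matrix.*

*Proof.* Write $Y-p=Y_1+Y_2$, where

$$(Y_1)_{ij}=p_{i\cdot}+p_{\cdot j}-2p,\qquad (Y_2)_{ij}=Y_{ij}-p_{i\cdot}-p_{\cdot j}+p .$$

All row and column sums of $Y_2$ vanish, so the two parts are orthogonal. Define $\tau\in[0,1]$ by $\|Y_2\|^2=\tau T$.

Let $g$ equal $1/l$ on row pairs and $1/m$ on column pairs. Then $(\partial g)_{ij}=2Y_{ij}-p_{i\cdot}-p_{\cdot j}$, that is, $\partial g=Y_1+2Y_2$. Consequently

$$\langle M,\partial g\rangle\ge|g|=\langle Y-p,\partial g\rangle=(1+\tau)T,\qquad\|\partial g\|^2=(1+3\tau)T .$$

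By Cauchy–Schwarz,

$$\frac VT\ge\frac{(1+\tau)^2}{1+3\tau}=\frac89+\frac{(3\tau-1)^2}{9(1+3\tau)}\ge\frac89 .\qquad∎$$

We next determine when $A(Y)$ is close to 1. For a set $I$ of rows and a set $J$ of columns, let $P(I,J)$ and $Q(I,J)$ count the positives and negatives in $I\times J$.

**Definition 3.** The **block excess** of $Y$ is

$$h(Y)=\max_{I,J}\Big\{\frac{P(I,J)}P+\frac{Q(I^c,J^c)}Q-1\Big\}.$$

Taking all rows and columns shows that $h(Y)\ge0$.

The proofs below use the level sets of $\theta$ in the double case. For $t\in[0,1]$, define three fractions of the $N$ entries:

- $s(t)$ counts the entries with $\theta_w>t$;
- $x(t)$ counts the positives with $\theta_u>t$;
- $z(t)$ counts the negatives with $\theta_v\le t$.

Then $s=x+q-z$. Let $I$ and $J$ be the rows and columns that contain a positive counted by $x$. Since $\theta_u\le\theta_v$ for partners, every negative counted by $z$ lies in $I^c\times J^c$. Hence $x\le\frac{|I|}m\frac{|J|}l$ and $z\le\frac{|I^c|}m\frac{|J^c|}l$. Cauchy–Schwarz and Definition 3 give

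$$\sqrt x+\sqrt z\le1,\qquad \frac xp+\frac zq-1\le h(Y).\tag{7}$$

By Lemma 1, $x(t)=\frac1N\sum_{\theta_w>t}\theta_w$. Define

$$c(t)=\frac1N\sum_{\theta_w>t}(\theta_w-p)=x-ps=qx+pz-pq.\tag{8}$$

Integrating and using (1), we obtain

$$\int_0^1c(t)\,dt=\frac1N\sum_w\theta_w(\theta_w-p)=2pq\,\big(1-A(Y)\big).\tag{9}$$

**Theorem 4.** *For double effectiveness, with $r=\min(p,q)$,*

$$2pq\,h(Y)^2\le1-A(Y)\le\min\Big\{\frac{h(Y)}2,\ \frac{\sqrt r}{4-2\sqrt r}\Big\}.$$

*Consequently, as $m,l\to\infty$, the micro-AUC of a random double effective predictor tends to 1 in probability if and only if $pq\,h(Y)\to0$.*

*Proof.* (a) Lower bound. Choose $I,J$ attaining $h(Y)$. Let $\psi$ be the indicator of the positives in $I\times J$ together with the negatives outside $I^c\times J^c$. Then $\langle Y-p,\psi\rangle=T\,h(Y)$. Also $\psi_u\le\psi_v$ for partners, so $\langle M,\psi\rangle=\langle\partial g^*,\psi\rangle\le0$. Hence

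$$T\,h(Y)\le\langle\theta-p,\psi\rangle=\langle\theta-p,\psi-\tfrac12\rangle\le\tfrac12\sqrt N\,\|\theta-p\| .$$

Squaring and applying (1) gives the bound.

(b) First upper bound. By (7) and (8), $c(t)\le pq\,h(Y)$. Now apply (9).

(c) Second upper bound. By symmetry, assume $r=p$. Put $t_0=\sqrt p/(2-\sqrt p)$. From $z\le(1-\sqrt x)^2$ and $z=x+q-s$ we obtain $4x\le(p+s)^2$. Also $ts\le x\le p$. For $t>t_0$, it follows that

$$s<p/t_0\qquad\text{and}\qquad(p+s)^2-4t_0s\ge0 .$$

The roots of this quadratic in $s$ are $pt_0$ and $p/t_0$. So $s\le pt_0\le p$, and therefore $x\le p^2$. Since $\int_0^1s(t)\,dt=p$,

$$\int_0^1c(t)\,dt=\int_0^1x(t)\,dt-p^2\le t_0p+(1-t_0)p^2-p^2=t_0\,pq .$$

By (9), $1-A(Y)\le t_0/2$, as claimed.

(d) Convergence. Micro-AUC lies in $[0,1]$, so it tends to 1 in probability exactly when its mean does. By Theorem 2, this means $A(Y)\to1$. If $A(Y)\to1$, the lower bound gives $pq\,h(Y)\to0$. Conversely, the two upper bounds give $(1-A(Y))^3\le r\,h(Y)/8\le pq\,h(Y)/4$. ∎

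Wu & Zhou (2017) let only the number of instances grow. In that regime the condition is more restrictive.

**Theorem 5.** *Fix $l$ and let $m\to\infty$. Suppose that $p_{\cdot j}\to\pi_j$ for each $j$, and that $\pi=\frac1l\sum_j\pi_j$ lies in $(0,1)$. The micro-AUC of a random double effective predictor tends to 1 in probability if and only if $\pi_1=\dots=\pi_l$.*

The idea is that only the row constraints can align the score levels of different labels, and short rows are rarely active once the levels are aligned. The full proof is in Appendix A.

### 3.3 Typical Performance on Classification

An effective predictor classifies perfectly if every line may have its own threshold. The matrix $\theta$ gives the cost of using a single threshold.

**Theorem 6.** *For each kind of effectiveness and every $t\in(0,1)$,*

$$\Big|\,\mathbb E\,\mathrm{hloss}_t(F)-\frac1N\sum_w|1-\theta_w-t|\,\Big|\le\sqrt\varepsilon .$$

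*For double effectiveness, $\mathbb E\,\mathrm{hloss}_q(F)\le1/8+\sqrt\varepsilon$.*

*Proof.* Let $\varphi(b)=(t-b)_+/(1-b)$, with $\varphi(1)=0$. Given the other scores, a positive $u$ is misclassified with probability

$$\varphi(B_u)=(t-B_u)_++B_u\,\varphi(B_u).$$

Summing (2) over all constrained pairs gives $\sum_u\mathbb E[B_u\varphi(B_u)]=\sum_v\mathbb E(t-B_v)_+$. So the expected number of false negatives is $\sum_w\mathbb E(t-B_w)_+$. By symmetry, the expected number of false positives is $\sum_w\mathbb E(B_w-t)_+$. Therefore

$$\mathbb E\,\mathrm{hloss}_t(F)=\frac1N\sum_w\mathbb E|B_w-t| .$$

Now $B_w-(1-\theta_w)=Z_w-M_w$. By Theorem 1 and Cauchy–Schwarz, replacing $B_w$ by $1-\theta_w$ changes this average by at most $\sqrt{4\varepsilon V/N}\le\sqrt\varepsilon$.

For $t=q$ in the double case, the main term is $\frac1N\sum_w|\theta_w-p|=2c(p)$. By (7) and (8), $c=xz-(p-x)(q-z)\le xz\le1/16$. ∎

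### 3.4 Summary

The table lists the guarantees over all label matrices as $m,l\to\infty$. The one-margin entries follow from $0\le V\le T$ and $\frac1N\sum|\theta_w-p|\le\sqrt{pq}$. Section 5 shows that every entry is sharp.

| Guarantee | label-wise | instance-wise | double |
|---|---|---|---|
| Typical micro-AUC, at least | $1/2$ | $1/2$ | $17/18$ |
| Expected Hamming loss at threshold $q$, at most | $1/2$ | $1/2$ | $1/8$ |

Either margin alone can leave a typical predictor at chance level on these measures. The two together cannot.

## 4. Relation to the LIMO Approach

Let $X\in\mathbb R^{m\times d}$ be the instance matrix, and let $K=XW$ be the score matrix of a linear predictor. With the slack variables eliminated, the LIMO objective is

$$\|W\|^2+\lambda_1\sum_{\text{row pairs}}(1-K_u+K_v)_++\lambda_2\sum_{\text{column pairs}}(1-K_u+K_v)_+ .$$

**Theorem 7.** *If the instances are orthonormal and $\lambda_1,\lambda_2\ge1$, then the minimizer of this objective has score matrix $M$ (for double effectiveness), and the optimal value is $V$.*

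*Proof.* If $g^*_{uv}>0$, then $M_u-M_v=1$, so $g^*_{uv}\le\min(M_u,-M_v)\le1/2$. Also $\|W\|\ge\|K\|$. The objective is therefore at least

$$\|K\|^2+2\sum g^*_{uv}(1-K_u+K_v)=V+\|K-M\|^2 .$$

The value $V$ is attained at $W=X^\top M$. ∎

For such instances, a matrix $W$ with i.i.d. centered Gaussian entries produces i.i.d. Gaussian scores. Conditioning on effectiveness and applying the Gaussian distribution function to each score gives the predictor of Definition 1. So LIMO's optimum approximates the mean of these transformed scores, rescaled to $[-1,1]$, and its optimal value predicts the micro-AUC of a single draw.

Both $M$ and $G$ are nonnegative on positives and nonpositive on negatives, so both have micro-AUC 1. Averaging thus removes errors that may be present in almost every individual predictor.

## 5. Synthetic Examples

**A block of positives.** Let $m$ and $l$ be even, and let the positives fill the upper-left quarter of $Y$, so that $T=3N/16$. Assign the score $2/3$ to this quarter, $-1/3$ to the two adjacent quarters and $0$ to the last one. This matrix is feasible and has squared norm $N/6=8T/9$. By Theorem 3 it is $M$, and $A(Y)=17/18$.

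Here $\theta$ equals $1/3$ on three quarters and $0$ on the last. Thus $\frac1N\sum|\theta_w-p|=1/8$, which matches Theorem 6.

The constant $17/18$ does not rely on lines without positives. For $m=l$, make the diagonal of the last quarter positive and give it the score 1. Every line then contains both classes, the scores remain feasible, and $A(Y)\to17/18$.

**A small block.** Let the positives fill a $\sqrt p\,m\times\sqrt p\,l$ block. With $t_0=\sqrt p/(2-\sqrt p)$, use the scores $1-t_0$, $-t_0$ and $0$ in the same way. This gives $V\le Np(1-t_0)$. Together with Theorem 4, we get $A(Y)=1-\sqrt p/4+O(p)$, so the density bound is sharp to first order.

**One margin.** Let half of the rows have exactly one positive and the other half exactly one negative. For label-wise effectiveness, $A(Y)=1/2+2(l-1)/l^2$ and $\frac1N\sum|\theta_w-p|=1/2-1/l$. Transposing gives the instance-wise case.

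**The error term.** Let all rows of $Y$ be equal. The columns then impose no constraint, and $A(Y)=1$ for double effectiveness. Applying (5) to each row separately gives $S=Tl/(l+1)$. By (6),

$$\mathbb E\,\text{micro-AUC}(F)=1-\frac{m-1}{2m(l+1)} .$$

With its transpose, this shows that the order $1/m+1/l$ of the bias in Theorem 2 cannot be improved.

## 6. Conclusion

In this paper, we show that the max-margin predictor also describes the effective predictors as a population. It approximates their average, and its norm determines their typical micro-AUC. For large $m$ and $l$, that micro-AUC lies between $17/18$ and 1 under double effectiveness. For a fixed number of labels, adding instances drives it to 1 only when the labels are asymptotically equally frequent. The convergence found by Wu & Zhou (2017) therefore depends on their sampling scheme.

Our results concern a fixed dataset with all effective rankings weighted equally, and the link to linear predictors uses orthonormal instances. It would be interesting to extend the correspondence to correlated instances, and to predictors that violate a fixed fraction of the margin constraints.

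## Appendix A: Proof of Theorem 5

By (6), micro-AUC tends to 1 in probability if and only if $S/T\to1$. Here $T=\Theta(m)$ and $S\le T$.

**Sufficiency.** Let $g$ equal $1/m$ on column pairs and $0$ on row pairs, and put $K=\partial g$. Then $K_{ij}=Y_{ij}-p_{\cdot j}$ and

$$|g|=\|K\|^2=m\sum_jp_{\cdot j}(1-p_{\cdot j}).$$

On column $j$, the bound in Lemma 3 is $\min(p_{\cdot j},1-p_{\cdot j})\le1/2$. So $\langle G,K\rangle\ge\|K\|^2-l/2$. By (3) and Jensen's inequality,

$$S\ge\|G\|^2\ge2\langle G,K\rangle-\|K\|^2\ge\|K\|^2-l .$$

If all $\pi_j$ are equal, then $\|K\|^2/T\to1$, and hence $S/T\to1$.

**Necessity.** Suppose that $S/T\to1$. For every entry, $Z_w-(Y_w-p)=B_w-q$. The entries of $G$ sum to zero, so (3) gives

$$\sum_w\mathbb E(B_w-q)^2=S-2S+T=o(m).\tag{10}$$

By Cauchy–Schwarz, the sum of $G$ over column $j$ is therefore $m(p_{\cdot j}-p)+o(m)$. On the other hand, $G=\partial\hat g$, and column pairs contribute zero to every column sum. Hence

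$$m\,|p_{\cdot j}-p|\le\sum_{\text{row pairs}}\hat g_{uv}+o(m).\tag{11}$$

Fix $0<\delta<(1-\pi)/2$, so that $\delta<q/2$ for large $m$. For each row pair,

$$\hat g_{uv}\le\Pr[B_u=F_v]\le\Pr\big[|B_u-q|>\delta\big]+\Pr\big[|B_v-q|>\delta\big]+\Pr\big[|F_v-q|\le\delta,\ B_v\ge q/2\big].$$

The last term is at most $4\delta/q$, because $F_v$ is conditionally uniform on $(0,B_v)$. Each entry belongs to at most $l$ row pairs. By (10) and Markov's inequality, the first two terms sum to $o(m)$ over all row pairs. There are at most $ml^2$ row pairs, so dividing (11) by $m$ and letting $m\to\infty$ yields

$$|\pi_j-\pi|\le\frac{4\delta l^2}{1-\pi}.$$

Since $\delta$ can be arbitrarily small, $\pi_j=\pi$ for every $j$. ∎
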